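# A Short Proof for the Exact Computation of the Distance-based Bound on Strong Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a connected network with Laplacian dynamics, the dimension of the strong structurally controllable subspace is at least the length of a longest pseudo-monotonically increasing (PMI) sequence of distance-to-leaders vectors. Shabbir, Abbas, Yazıcıoğlu and Koutsoukos gave a dynamic program that finds such a sequence in $O(m(n\log n+n^m))$ time, for $n$ nodes and $m$ leaders, when the vectors are given and table access has unit cost. We give a short, self-contained proof of their theorem. The PMI sequences are exactly the sequences of labels on the paths of an acyclic grid digraph with $O(mn^m)$ arcs, and the dynamic program is the longest-path computation in this digraph. The proof needs no exchange argument and no analysis of ties among the vectors.

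**Index Terms.** Strong structural controllability, graph distances, dynamic programming, longest paths.

## I. Introduction

The coupling weights of a network are often unknown even when its graph is known. It is then natural to ask how many dimensions of the state space the input nodes, or leaders, can control under every choice of weights. This number is the dimension of the strong structurally controllable subspace (SSCS). For connected networks with Laplacian dynamics, Yazıcıoğlu, Abbas and Egerstedt [1] bounded it from below using distances alone. Each node receives the vector of its distances to the leaders, and the bound is the greatest length of a pseudo-monotonically increasing (PMI) sequence of these vectors.

The algorithm in [1] takes $O(m^n)$ time for $n$ nodes and $m$ leaders. The main theorem of Shabbir, Abbas, Yazıcıoğlu and Koutsoukos [2, Theorem 3.4] improves this to $O(m(n\log n+n^m))$ by dynamic programming. Their argument begins with an exchange observation for a vector that is the unique minimum in some coordinate. To handle ties, it introduces conflicts and conflict-partitions, and bounds the number of vectors that a PMI sequence can take from a conflict. The recurrence of the dynamic program is inferred from these statements.

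Our idea is to describe all PMI sequences at once, so that we never have to reason about what an optimal one looks like. Picture a point moving upward through an $m$-dimensional grid, one unit step at a time. It may collect a vector on the step at which it ceases to lie below that vector. The sequences it can collect are exactly the PMI sequences. Moreover, each of the $n$ vectors is available on at most $mn^{m-1}$ steps of the grid. The first fact gives correctness and the second gives the running time.

*Contributions:* We prove the theorem of [2] from one lemma and one count. As in [2], the distance vectors are the input and table access has unit cost. The recurrence and the time bound are those of [2]; what we add is the proof. We also supply two steps that the procedure in [2] leaves implicit: evaluating the indicator term of the recurrence within the time bound, and recovering the sequence itself rather than only its length.

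### A. Related Work

Strong structural controllability goes back to Mayeda and Yamada [3]. It has been characterized through constrained matchings [4] and zero forcing [5]. The distance-based bound of [1] strengthens an earlier bound given by the largest distance from a leader [6]. It is compared with the zero-forcing bound in [7] and surveyed in [8].

The closest works are [1] and [2]. In [1, Section IV], a PMI sequence is built by repeatedly choosing a vector and a coordinate, and discarding all candidates that are not larger in that coordinate. An exchange lemma then reduces the search to an $m$-ary tree. Our labeled arcs encode the same discarding step, but we do not need the exchange lemma. Indexing subproblems by coordinatewise lower bounds is the idea of [2], of which [9] is a preliminary version. Viewing a dynamic programming table as an acyclic grid digraph is standard in string comparison (e.g., [10]). We know of no earlier statement of Lemma 3.1 below, and of no proof of the theorem other than that of its authors.

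Section II fixes the notation, Section III contains the whole proof, and Section IV concludes. The Appendix works through an example.

## II. Preliminaries

Let $G=(V,E)$ be a simple undirected graph with nodes $v_1,\dots,v_n$ and leaders $V_\ell=\{\ell_1,\dots,\ell_m\}\subseteq V$, so that $1\le m\le n$. We write $d(u,v)$ for the graph distance, $[p]_j$ for the $j$th entry of a vector $p$, and $e_j$ for the $j$th unit vector. Inequalities between vectors are coordinatewise.

### A. Strong Structural Controllability

Positive edge weights $w$ determine a weighted Laplacian $L_w$ and the system $\dot x=-L_wx+Bu$, where the $j$th column of $B$ is the indicator vector of $\ell_j$. The dimension of the SSCS is

$$
\gamma(G,V_\ell)=\min_w\ \operatorname{rank}\,[\,B\;\;L_wB\;\;\cdots\;\;L_w^{\,n-1}B\,]. \tag{1}
$$

### B. The Distance-based Bound

The *distance-to-leaders vector* of $v_i$ is

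$$
D_i=[\,d(\ell_1,v_i)\;\;\cdots\;\;d(\ell_m,v_i)\,]^T. \tag{2}
$$

**Definition** (*PMI sequence* [1]). A sequence $\mathcal D=(\mathcal D_1,\dots,\mathcal D_k)$ of distance-to-leaders vectors is *PMI* if each position $r$ has a coordinate $\pi(r)$ with

$$
[\mathcal D_r]_{\pi(r)}<[\mathcal D_s]_{\pi(r)}\qquad\text{for all } s>r. \tag{3}
$$

We count the empty sequence as PMI. Let $\delta(G,V_\ell)$ be the greatest length of a PMI sequence. The next result explains the interest in this number, but it is not used in our proof.

**Theorem 2.1** ([1, Theorem 3.2]). *If $G$ is connected, then $\delta(G,V_\ell)\le\gamma(G,V_\ell)$.*

## III. Exact Algorithm for the Distance Bound

Condition (3) only compares entries within one coordinate. We may therefore replace each entry, finite or not, by its *rank*, the number of distinct smaller values in its coordinate. All entries then lie in $\{0,\dots,z-1\}$, where $z\le n$ is the largest number of distinct values in a coordinate. For connected $G$, this replacement changes nothing.

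**Definition** (*Grid digraph*). The vertices of the digraph $H$ are the *cells* $c=(c_1,\dots,c_m)\in\{0,\dots,z\}^m$. For each cell $c$ with all coordinates less than $z$, and each *direction* $j\in\{1,\dots,m\}$, the following arcs go from $c$ to $c+e_j$:

- one *blank* arc;
- one arc *labeled* $D_i$ for each $i$ such that $D_i\ge c$ and $[D_i]_j=c_j$.

There are no other arcs. A directed path *spells* the sequence of labels on its arcs, with blank arcs ignored.

**Lemma 3.1.** *For every cell $c$, the sequences spelled by paths starting at $c$ are exactly the PMI sequences whose terms are all $\ge c$.*

*Proof:* Coordinates never decrease along a path, and each label is $\ge$ the tail of its arc. Hence a label is $\ge$ every cell visited before its arc is taken, including $c$. An arc labeled $p$ in direction $j$ ends at a cell with $j$th coordinate $[p]_j+1$. Every later label $q$ thus has $[q]_j>[p]_j$, which is (3).

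For the converse, we use induction on the length of a PMI sequence $\mathcal D$ with all terms $\ge c$. The path with no arcs spells the empty sequence. Otherwise, put $p=\mathcal D_1$ and $j=\pi(1)$. From $c$, follow blank arcs in direction $j$ until the $j$th coordinate equals $[p]_j$. All cells on the way are $\le p$, so these arcs exist, and the last cell has an arc labeled $p$ in direction $j$. Take that arc. Its head $c'$ differs from $c$ only in that $c'_j=[p]_j+1$. By (3), the remaining terms of $\mathcal D$ are $\ge c'$. They form a shorter PMI sequence, so a path from $c'$ spells them. ∎

Let $A_c$ be the largest number of labeled arcs on a path starting at $c$. If some coordinate of $c$ equals $z$, no arc leaves $c$, and $A_c=0$. Otherwise, splitting off the first arc of the path gives

$$
A_c=\max_{1\le j\le m}\big(A_{c+e_j}+\mathbf 1_j(c)\big), \tag{4}
$$

where $\mathbf 1_j(c)$ is $1$ if a labeled arc leaves $c$ in direction $j$, and $0$ if not. This is the recurrence of [2, Eqs. (10) and (11)]. Algorithm 1 is the dynamic program of [2], with the indicators supplied by line 3 and the sequence recovered in line 5.

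> **Algorithm 1.** Longest PMI sequence
>
> *Input:* the vectors $D_1,\dots,D_n$.
>
> 1. Replace all entries by their ranks.
> 2. Create the cells and the blank arcs of $H$.
> 3. For each $i$ and $j$, and each cell $c\le D_i$ with $c_j=[D_i]_j$, add an arc labeled $D_i$ from $c$ to $c+e_j$.
> 4. Visit the cells in decreasing lexicographic order. If no arc leaves $c$, set $A_c=0$. Otherwise, compute $A_c$ by (4) and record an arc that attains the maximum.
> 5. Follow the recorded arcs from the cell $0$, and return their labels with the original entries restored.

**Theorem 3.2** (cf. [2, Theorem 3.4]). *Suppose that the distance-to-leaders vectors of a graph with $n$ nodes and $m$ leaders are given. Then Algorithm 1 outputs a longest PMI sequence, and it runs in $O(m(n\log n+n^m))$ time when operations on table indices and entries have unit cost.*

*Proof:* Line 4 treats each $c+e_j$ before $c$, so it computes every $A_c$ correctly. The recorded arcs therefore form a path from $0$ with the largest possible number of labels. All vectors are $\ge0$, so by Lemma 3.1 this path spells a longest PMI sequence.

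For the running time, assume $n\ge2$, since $n=1$ is trivial. Store a label as its index $i$. Store a cell as an integer in base $z+1$, so that a move in any direction is one addition. Line 1 consists of $m$ sorts and takes $O(mn\log n)$ time.

In line 3, fixing $i$ and $j$ fixes $c_j$ and leaves at most $n$ values for each of the other $m-1$ coordinates. Nested loops list these cells in $O(1+n+\dots+n^{m-1})=O(n^{m-1})$ steps. There are $mn$ pairs $(i,j)$, so line 3 takes $O(mn^m)$ time and creates at most $mn^m$ arcs.

Lines 2, 4 and 5 take $O(m)$ time per cell and $O(1)$ time per labeled arc. Since $z\le n$ and $m\le n$, the number of cells is at most $(1+1/n)^m\,n^m<3n^m$. These lines therefore also take $O(mn^m)$ time. ∎

**Remark 3.3.** The proof in [2] evaluates $\mathbf 1_j(c)$ in constant time by inspecting one end of a sorted list. This indicator depends on all $m$ coordinates of $c$, and [2] does not describe how the lists would be updated from one cell to the next. Line 3 avoids the question, since it marks all pairs $(c,j)$ with $\mathbf 1_j(c)=1$ in advance.

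**Remark 3.4.** Theorem 3.2 also holds for the loop order printed in [2]. That procedure first sets the cells with a coordinate $z$ to zero. Then, for $t=z-1,\dots,0$ and $k=1,\dots,m$, it evaluates (4) on the face

$$
\{c:\ c_k=t,\ c_{k'}\le t\text{ for all }k'\}.
$$

For $c$ in this face, $c+e_j$ either lies in the same face or has largest coordinate $t+1$, in which case it was treated earlier. Sweeping each face in decreasing lexicographic order therefore gives the same table. Although the faces overlap, the number of evaluations is $m\sum_{s=1}^{z}s^{m-1}\le(z+1)^m$. Each takes $O(m)$ time if line 3 keeps just one label for each pair $(c,j)$.

**Remark 3.5.** As in [2], the distances are part of the input. Breadth-first search finds them in $O(mn^2)$ time, which is within the bound whenever $m\ge2$. For connected $G$, line 1 can be skipped by taking $z$ to be one more than the largest entry. The time from the given vectors is then $O(mn^m)$.

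## IV. Conclusion

We showed that the PMI sequences are exactly the sequences spelled by paths in a grid digraph with $O(mn^m)$ arcs. Both the correctness and the running time of the dynamic program of [2] follow. Unique minima, conflicts and conflict-partitions play no part, because Lemma 3.1 holds whatever ties occur among the vectors.

## Appendix

### Illustration of Algorithm 1

The running example of [2] has two leaders and the six vectors

$$
(0,3),\ (1,2),\ (1,3),\ (2,1),\ (2,2),\ (3,0),
$$

so $z=4$. The vector $(2,2)$, for instance, labels the arcs in direction 1 from the cells $(2,0),(2,1),(2,2)$ and the arcs in direction 2 from the cells $(0,2),(1,2),(2,2)$. Recurrence (4) gives the following values of $A_c$.

| | $c_2=0$ | $c_2=1$ | $c_2=2$ | $c_2=3$ | $c_2=4$ |
|---|---|---|---|---|---|
| $c_1=0$ | 5 | 4 | 3 | 2 | 0 |
| $c_1=1$ | 4 | 3 | 2 | 1 | 0 |
| $c_1=2$ | 3 | 2 | 1 | 0 | 0 |
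| $c_1=3$ | 1 | 0 | 0 | 0 | 0 |
| $c_1=4$ | 0 | 0 | 0 | 0 | 0 |

One path attaining $A_{(0,0)}=5$ is

$$
(0,0)\xrightarrow{(3,0)}(0,1)\xrightarrow{(2,1)}(0,2)\xrightarrow{(0,3)}(1,2)\xrightarrow{(2,2)}(1,3)\xrightarrow{(1,3)}(2,3).
$$

Its labels form a longest PMI sequence, and its directions $2,2,1,2,1$ are the coordinates $\pi(r)$ in (3).
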